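# Minimax inference for heritability and cross-ancestry genetic covariance with mismatched or missing reference panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on summary statistics from genome-wide association studies (GWAS) borrow linkage disequilibrium (LD) from an external reference panel. Their theory assumes that the panel and the GWAS sample the same population, which often fails in practice. In this paper, we allow the two LD matrices to differ arbitrarily, by $\delta$ in root mean square. LD score regression can then have bias of order $\delta$. For polygenic traits with $p$ variants and a proportional sample size, we construct a heritability estimator with error of order $\delta^2+p^{-1/2}$, and we show that this rate is minimax, even for block-diagonal LD. The bias is always upward, so the smallest estimate over many candidate panels identifies a nearly best panel. For cross-ancestry genetic covariance, the minimax rate depends only on the product of the two mismatches. Moreover, a panel for one population is enough to estimate both heritabilities and the genetic correlation. For bounded LD blocks the rate is $p^{-1/2}$, although the population without a panel cannot reach this rate from its own GWAS.

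## 1. Introduction

Heritability and genetic covariance are routinely estimated without individual-level data. The standard tool is LD score regression (LDSC) [4, 5], which combines marginal association statistics with LD computed in a reference panel. Likelihood methods [15], moment methods [18] and cross-ancestry methods [3] rely on a panel in the same way.

The theory of these methods has developed recently [1, 10, 18]. In particular, Xue and Zhao [20] modeled the sampling error of the panel and extended LDSC to two ancestries. They proved asymptotic normality for bounded LD blocks when each population has its own panel of size $n_r\gg\sqrt p$. All of these analyses take the LD matrices of the panel population and the GWAS population to be equal. This is rarely true for admixed cohorts, meta-analyses and under-represented populations. Substantial bias from unmatched LD has been observed numerically [13, 20], and a larger panel does not remove it. To our knowledge, it is not known how much of this bias is unavoidable.

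In this paper, we answer this question. Our first contribution is an estimator whose bias is quadratic in the mismatch and has a known sign. It uses the fact that every LD matrix has unit diagonal. The known sign lets a GWAS choose among as many as $\exp\{o(\sqrt p)\}$ panels at no first-order cost.

Our second contribution is a matching lower bound. It shows that $p^{-1/4}$ is the largest order of mismatch that permits root-$p$ estimation by any method. The difficulty is that a genome has many independent blocks, so an estimator could exploit moments of arbitrarily high order.

Moreover, we show that a second ancestry changes the picture. The two mismatches enter the optimal rate for genetic covariance only through their product. A GWAS with a good panel can also reveal the average LD score of another population, so that one panel suffices for a complete cross-ancestry analysis.

Several earlier ideas are related to ours.

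- Second-order and product biases are familiar from orthogonal estimating equations [6], and their optimality has been studied for other functionals in [2].
- Wang, Li and Li [19] obtained double robustness for genetic covariance with individual-level data. It concerns outcome models, not LD.
- Adapt-Mix [16] fits mixtures of panels to association statistics, for imputation and joint testing.
- Our Lemma 2 uses the algebra of Newton's method for Riccati equations [11], and one of our lower bounds hides LD by random rotations, as is common in covariance problems.

Section 2 introduces the model and the estimator. Sections 3 and 4 give the univariate and bivariate results, and Section 5 discusses their limits. Complete proofs are in the Supplementary Material at the end.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle A\rangle=p^{-1}\operatorname{tr}A$. For a signed measure, $\|\cdot\|$ is the total variation norm. Positive constants $c,C$ may change between lines. They depend only on the constant $K$ below and, in Theorem 3, on $\kappa$. Limits are taken as $p\to\infty$, and $O_p$ statements are uniform over the stated conditions.

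## 2. Mismatch-robust estimators

### 2.1. Datasets and models

We consider two GWAS of the same $p$ variants, with sample sizes $n_\alpha$ and $n_\beta$:
$$y_\alpha=X_\alpha\alpha+\epsilon_\alpha,\qquad y_\beta=X_\beta\beta+\epsilon_\beta .$$
Each study releases only $X^Ty$ and $\|y\|$. Fix $K\ge4$, and let $\mathcal C$ be the set of $p\times p$ correlation matrices of norm at most $K$.

**Condition 1.**

(a) The rows of $X_\alpha$ are i.i.d. $N(0,\Sigma_\alpha)$ with $\Sigma_\alpha\in\mathcal C$, and $\epsilon_\alpha\sim N(0,(1-h_\alpha)I)$ with $1/K\le h_\alpha\le1-1/K$. The same holds for the second study. The two designs, the two error vectors and $(\alpha,\beta)$ are independent.

(b) We have $\alpha=(h_\alpha/p)^{1/2}u$ and $\beta=(h_\beta/p)^{1/2}v$. The pairs $(u_j,v_j)$ are i.i.d., with means zero, variances one, correlation $\varphi$ and sub-Gaussian norms at most $K$.

(c) The ratios $\tau_\alpha=p/n_\alpha$ and $\tau_\beta=p/n_\beta$ lie in $[1/K,K]$.

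Condition 1(a) is the Gaussian design of [7, 20], except that LD may be singular and need not have blocks. Condition 1(b) is the polygenic model of LDSC. The effect distribution is unknown and may have an atom at zero.

**Remark 1.** Xue and Zhao [20] treat fixed effects under an orthogonality condition. Some restriction on the effects is also necessary here. Suppose that they all lie on one pair of variants. Change the correlation of this pair by a small constant $\varepsilon$, keeping $\Sigma\alpha$ and the phenotypic variance fixed. The heritability moves by order $\varepsilon$, while the law of the summary data moves by $O(\varepsilon)$ in total variation. Thus two wrong entries of the LD matrix already prevent consistency for unrestricted effects.

### 2.2. Definitions of genetic terms

The heritabilities are $h_\alpha$ and $h_\beta$; we omit the customary square. The genetic correlation is $\varphi$ and the genetic covariance is $g=\varphi(h_\alpha h_\beta)^{1/2}$. These differ from their fixed-effect versions, such as $\alpha^T\alpha$ and $\alpha^T\beta$, by $O_p(p^{-1/2})$. We drop the subscript when only the first study is involved.

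A reference panel supplies a matrix $R\in\mathcal C$, which is fixed or independent of the studies and the effects. Its *mismatch* is
$$\delta_R=\langle(\Sigma-R)^2\rangle^{1/2}.$$
This includes both population differences and sampling error. For a matched panel of size $n_r$ and bounded blocks, $\delta_R^2=O_p(1/n_r)$.

We scale the summary statistics as $w=\sqrt\tau\,X^Ty/\|y\|$ and put $f_t(\Sigma)=\tau\Sigma+t\Sigma^2$. The next lemma shows that the dependence between distant variants is carried by one scalar.

**Lemma 1.** *Let $\sigma_y^2=\alpha^T\Sigma\alpha+1-h$. Let $\xi\sim N(0,\Sigma)$, $\epsilon_0\sim N(0,1-h)$ and a chi variable $\chi_n$ be independent of each other and of the effects. Under Condition 1, jointly in distribution with the effects,*
$$\|y\|=\sigma_y\chi_n,\qquad w=\sqrt\tau\,\xi+\lambda\Sigma u,\qquad \lambda=\sqrt{h/n}\,\omega,\qquad \omega=\frac{\|y\|-\xi^T\alpha-\epsilon_0}{\sigma_y^2}.$$

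*Proof.* Condition on $\alpha$ and put $a=\Sigma\alpha$. Regressing each row of $X$ on its phenotype gives $X^Ty/\|y\|=\|y\|a/\sigma_y^2+x^\perp$, where $x^\perp\sim N(0,\Sigma-aa^T/\sigma_y^2)$ is independent of $y$. The vector $\xi-(\xi^T\alpha+\epsilon_0)a/\sigma_y^2$ has the law of $x^\perp$. ∎

Hence $\lambda=\sqrt h+O_p(p^{-1/2})$, and $w$ has approximate covariance $f_h(\Sigma)$. LDSC uses its diagonal $\tau+h\ell_j$, where $\ell_j=(\Sigma^2)_{jj}$ is the LD score. If $\Sigma=(1-\varepsilon)R+\varepsilon I$, the slope of $\tau+h\ell_j$ on the reference LD scores is exactly $(1-\varepsilon)^2h$. The bias of LDSC is therefore of first order in the mismatch.

### 2.3. The estimator

Let $M_{t,R}=(\tau I+2tR)^{-1}$. Our construction rests on an exact identity.

**Lemma 2.** *For any correlation matrices $\Sigma,R$ and any $t\ge0$,*
$$\langle M_{t,R}\{f_t(\Sigma)-f_t(R)\}\rangle=t\langle M_{t,R}(\Sigma-R)^2\rangle .$$

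*Proof.* With $\Delta=\Sigma-R$,
$$f_t(\Sigma)-f_t(R)=\tau\Delta+t(R\Delta+\Delta R)+t\Delta^2. \tag{1}$$
The linear terms contribute $\langle M_{t,R}(\tau I+2tR)\Delta\rangle=\langle\Delta\rangle$, which vanishes because $\Delta$ has zero diagonal. ∎

We define
$$\Psi(t,R)=\langle M_{t,R}\{ww^T-f_t(R)\}\rangle,\qquad \widehat h(R)=\inf\{t\in[0,1]:\Psi(t,R)\le0\},$$
with $\inf\emptyset=1$. For a library $\mathcal R\subset\mathcal C$ of $N$ candidate panels, we set
$$\widehat h=\min_{R\in\mathcal R}\widehat h(R)$$
and denote a minimizer by $\widehat R$. There is no tuning parameter.

The Gaussian likelihood equation, which underlies methods such as [15], has the same form. Its weight is proportional to $(\tau I+2tR+t^2R^2/\tau)^{-1}$, so our estimator differs from it by dropping a single term.

## 3. Univariate analysis

We compare $\widehat h(R)$ with an oracle statistic that knows the true LD:
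$$h^\circ=\langle W(ww^T-\tau\Sigma)\rangle,\qquad W=M_{h,\Sigma}/\langle M_{h,\Sigma}\Sigma^2\rangle .$$
Put $\nu=\log(Np)/p$ and $\delta_*=\min_{R\in\mathcal R}\delta_R$.

**Theorem 1.** *Suppose that Condition 1 holds and $\nu\le c$. With probability at least $1-C/p$, simultaneously for all $R\in\mathcal R$,*
$$c\,\delta_R^2-C\nu\ \le\ \widehat h(R)-h^\circ\ \le\ C(\delta_R^2+\nu).$$
*On this event, $|\widehat h-h^\circ|+\delta_{\widehat R}^2\le C(\delta_*^2+\nu)$. Moreover, $h^\circ-h=O_p(p^{-1/2})$.*

Up to the small term $\nu$, every panel returns the same oracle statistic plus a positive amount of order $\delta_R^2$. Poor panels in the library therefore do no harm. For example, the library may contain all mixtures of $k$ block-diagonal panels, with weights on a grid of mesh $1/p$ that vary over $s$ genomic segments. The price is only $\nu\le Csk\log p/p$.

Next, we establish asymptotic normality. Let $B=W\Sigma-hI$ and
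$$\zeta^2=2\tau h^2(3-2h)+\big\langle2\tau^2W^2\Sigma^2+4\tau h\Sigma B^2+2h^2\Sigma^2B^2\big\rangle+\frac{h^2(Eu_1^4-3)}{p}\sum_{j}(\Sigma B)_{jj}^2 .$$

**Theorem 2.** *Under Condition 1, if $\delta_*=o(p^{-1/4})$ and $\log N=o(\sqrt p)$, then $\zeta\asymp1$ and*
$$\sqrt p\,(\widehat h-h)/\zeta\overset d\to N(0,1).$$

For a matched panel and bounded blocks, the requirement on $\delta_*$ follows from the condition $n_r\gg\sqrt p$ of [20]. Theorem 2 tolerates arbitrary systematic error of the same size.

The following theorem shows that the term $\delta^2$ cannot be removed.

**Theorem 3.** *For every $\kappa>0$ there are $q_0$ and $c>0$ such that the following holds for large $p$. Let $q_0\le q\le p$, $0<\delta\le1$ and $q/\delta\ge p^{\kappa}$. Then there are a partition into blocks of size at most $q$ and a block-diagonal $R\in\mathcal C$ such that every estimator $\check h$ based on $(X^Ty,\|y\|)$ satisfies*
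$$\sup P\{|\check h-h|\ge c(\delta^2+p^{-1/2})\}\ge c .$$
*The estimator may depend on $R$, $\delta$ and the partition. The supremum is over models satisfying Condition 1 with Gaussian effects, in which $\Sigma$ has the given blocks, has eigenvalues in $[1/4,2]$, and satisfies $\delta_R\le\delta$.*

Theorems 1 and 3 identify $\delta^2+p^{-1/2}$ as the minimax rate. If block sizes grow like any power of $p$, this holds for every $\delta$, so a fixed mismatch rules out consistency. For sufficiently large bounded blocks, it holds for all $\delta\le p^{-\kappa}$. In both cases root-$p$ estimation is possible if and only if $\delta=O(p^{-1/4})$.

*Proof sketch of Theorem 3.* We construct two priors on the LD of a block, paired with heritabilities that differ by $c\delta^2$. The resulting laws of the block must agree to within $o(1/p)$, and every matrix must have exactly unit diagonal. For bounded blocks, we show that each derivative of the law with respect to $h$ equals a combination of derivatives with respect to off-diagonal LD. Finite differences and an iteration then produce positive priors. For large blocks, random rotations leave only three LD scores visible, and we match their noisy distributions by deconvolution. See Section S3.

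## 4. Bivariate analysis

Let $R_\alpha,R_\beta\in\mathcal C$ have mismatches $\delta_\alpha,\delta_\beta$. We label the populations so that $\beta$ has the better panel.

**Condition 2.** We have $\delta_\beta\le\delta_\alpha$ and $\lambda_{\min}(R_\beta)\ge1/K$.

The cross-covariance of $w_\alpha$ and $w_\beta$ is approximately $g\Sigma_\alpha\Sigma_\beta$. Multiplying by $\Sigma_\beta^{-1}$ leaves $g\Sigma_\alpha$, whose diagonal equals $g$ whatever $\Sigma_\alpha$ is. We use $R_\beta^{-1}$ instead and correct the resulting error. Let $Q_t$ solve the Lyapunov equation
$$\tau_\beta Q_t+t(R_\beta Q_t+Q_tR_\beta)=\tfrac12(R_\alpha R_\beta^{-1}+R_\beta^{-1}R_\alpha). \tag{2}$$
Let $\widehat h_\beta$ be the estimator of Section 2.3 for the second study and the panel $R_\beta$. Define
$$J(t)=\langle Q_t(w_\beta w_\beta^T-\tau_\beta R_\beta-tR_\beta^2)\rangle,\qquad \widehat g=p^{-1}w_\alpha^TR_\beta^{-1}w_\beta\,\{1-J(\widehat h_\beta)\}.$$

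**Theorem 4.** *Under Conditions 1 and 2,*
$$\widehat g-g=O_p(\delta_\alpha\delta_\beta+p^{-1/2}).$$
*Conversely, let $0\le d_\beta\le d_\alpha\le1$ and $R_\alpha=R_\beta=I$. For large $p$, every estimator $\check g$ based on both sets of summary data satisfies*
$$\sup P\{|\check g-g|\ge c(d_\alpha d_\beta+p^{-1/2})\}\ge c,$$
*where the supremum is over models satisfying Conditions 1 and 2 with $\delta_\alpha\le d_\alpha$ and $\delta_\beta\le d_\beta$.*

Thus an accurate panel for one ancestry compensates for a poor panel for the other. The genetic correlation also requires $h_\alpha$, which Theorem 3 shows to be hard to estimate from the first GWAS alone. We now remove the first panel altogether.

**Condition 3.** Both LD matrices are block-diagonal for a known partition with blocks of size at most $q$, and $\lambda_{\min}(\Sigma_\beta)\ge1/K$. We observe an independent panel $Z$ with $n_r\ge2q+20$ i.i.d. rows from $N(0,\Sigma_\beta)$.

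**Condition 4.** The quantity $\gamma=\operatorname{Cov}(u_1^2,v_1^2)$ satisfies $|\gamma|\ge1/K$, and $r_p=q/\sqrt p+q^2/n_r\to0$.

Condition 4 asks that the two traits share some genetic architecture. For Gaussian effects, $\gamma=2\varphi^2$. Shared causal variants can give $\gamma>0$ even when $\varphi=0$.

Let $\widehat\Omega$ be block-diagonal, with $\widehat\Omega_b=(n_r-q_b-1)(Z_b^TZ_b)^{-1}$ on a block $b$ of size $q_b$. Let $b(j)$ be the block containing variant $j$. Put $U_j=(\widehat\Omega w_\beta)_j^2-\tau_\beta\widehat\Omega_{jj}$, with average $\bar U$, and
$$A_1=\frac1p\sum_j(U_j-\bar U)\sum_{i\in b(j)}w_{\alpha,i}^2,\qquad A_0=\frac1p\sum_j(U_j-\bar U)\,w_{\alpha,j}^2 .$$
Here $U_j$ measures the squared effect of variant $j$ in the second population. The ratio $A_1/A_0$ measures how far that signal spreads in the first population, and so it estimates the average LD score there. We define
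$$\widetilde g=\frac{w_\alpha^T\widehat\Omega w_\beta}{p},\qquad \widetilde h_\beta=\bar U,\qquad \widetilde h_\alpha=\frac{A_0}{A_1}\Big(\frac{\|w_\alpha\|^2}{p}-\tau_\alpha\Big),\qquad \widetilde\varphi=\frac{\widetilde g}{|\widetilde h_\alpha\widetilde h_\beta|^{1/2}} .$$

**Theorem 5.** *Under Conditions 1 and 3, $\widetilde g-g=O_p(p^{-1/2})$. If Condition 4 also holds, then*
$$|\widetilde h_\alpha-h_\alpha|+|\widetilde h_\beta-h_\beta|+|\widetilde\varphi-\varphi|=O_p(r_p).$$

With bounded blocks and $n_r\gg\sqrt p$, as in [20], all four estimators converge at rate $p^{-1/2}$ using no genotypes from the first population. Without the second GWAS, Theorem 3 shows that no estimator of $h_\alpha$ attains any prescribed polynomial rate once the block size is a large enough constant.

## 5. Discussion

In this paper, we determine the cost of a mismatched reference panel. It is quadratic for heritability and multiplicative for cross-ancestry genetic covariance. The summary statistics can rank candidate panels, and a well-characterized ancestry can stand in for a missing one.

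Two gaps remain in the lower bounds. When both $q$ and $\delta$ are fixed, Theorem 3 excludes the rate $p^{-\kappa}$ for large enough $q$, but it does not exclude slower consistency. The lower bound in Theorem 4 is for unrestricted LD, and we do not know whether small blocks allow a better rate.

Our model also has limits. As in [20], genotypes are Gaussian and standardized in the population, LD eigenvalues are bounded, and there is no confounding. Effect variances that depend on LD cause a separate bias [8], which our estimators do not address. We report no numerical results, and performance on real genotypes remains to be assessed.

## Supplementary Material

We use the Hanson–Wright inequality [17]. If $x$ has independent centered coordinates with bounded sub-Gaussian norms, then with probability at least $1-2e^{-s}$,
$$|x^TAx-Ex^TAx|\le C(\|A\|_F\sqrt s+\|A\|s).$$
Writing $\xi=\Sigma^{1/2}\xi_0$ with $\xi_0$ standard normal, we apply it to $x=(\xi_0,u)$.

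### S1. Proof of Theorem 1

Put $H=\lambda^2$ and $Y(M)=\langle M\{ww^T-f_H(\Sigma)\}\rangle$. Let
$$a=\langle M_{t,R}\Sigma^2\rangle,\qquad b=\langle M_{t,R}(\Sigma-R)^2\rangle .$$
For $t\in[0,1]$, the eigenvalues of $M_{t,R}$ lie in $[1/(3K),K]$. Hence $a\asymp1$ and $b\asymp\delta_R^2$. Lemma 2 gives
$$\Psi(t,R)=(H-t)a+tb+Y(M_{t,R}).$$
Let $M_*=M_{h,\Sigma}$ and $a_*=\langle M_*\Sigma^2\rangle$, so that $h^\circ=H+Y(M_*)/a_*$. Put $\rho=t\delta_R+|t-h|$. The resolvent identity gives $\|M_{t,R}-M_*\|_F\le C\sqrt p\,\rho$, and hence $|a-a_*|\le C\rho$.

By Lemma 1, $pY(M)$ is a combination of three centered quadratic forms in $x$, with coefficients $1,\lambda,\lambda^2$. Their matrices have Frobenius and operator norms at most $C$ times those of $M$. In particular $h^\circ-h=O_p(p^{-1/2})$.

Apply Hanson–Wright with $s=3\log(Np)$, and take a union bound over $\mathcal R$ and a grid of $t$ with mesh $1/p$. With probability at least $1-C/p$, we have $\|w\|^2\le Cp$ and
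$$|H-h|+|Y(M_*)|\le C\sqrt\nu,\qquad |Y(M_{t,R}-M_*)|\le C(\rho\sqrt\nu+\nu).$$
On this event $|Y(M)|\le C\|M\|$, so the last bound extends to all $t\in[0,1]$.

Now $(H-t)a+Y(M_*)=(h^\circ-t)a+Y(M_*)(1-a/a_*)$ and $|h^\circ-h|\le C\sqrt\nu$. For small $\nu$, it follows that
$$|\Psi(t,R)-(h^\circ-t)a-tb|\le C\{(t\delta_R+|t-h^\circ|)\sqrt\nu+\nu\}\le\tfrac12|h^\circ-t|a+\tfrac12tb+C\nu .$$

Take $C_1$ large. At $t=h^\circ+C_1(\delta_R^2+\nu)$, either $t>1$ or $\Psi(t,R)\le0$. This proves the upper bound.

For $t\le h/2$, we have $\Psi(t,R)\ge c-C\nu>0$. For $h/2<t\le h^\circ+c_1\delta_R^2-C_1\nu$, we have
$$\Psi(t,R)\ge\tfrac12aC_1\nu-\tfrac32ac_1\delta_R^2+c\delta_R^2-C\nu>0$$
if $c_1$ is small. A small $c_1$ also ensures $h^\circ+c_1\delta_R^2\le1$. This proves the lower bound.

The claims about $\widehat h$ and $\widehat R$ follow by comparing the lower bound at $\widehat R$ with the upper bound at the best panel. ∎

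### S2. Proof of Theorem 2

By Theorem 1 it suffices to study $h^\circ$. Lemma 1 gives
$$H/h-1=(\chi_n^2/n-1)-h(u^T\Sigma u/p-1)-2(\xi^T\alpha+\epsilon_0)/\sqrt n+O_p(p^{-1}).$$
Replacing $\lambda$ by $\sqrt h$ in $Y(M_*)$ changes it by $O_p(p^{-1})$. Therefore
$$h^\circ-h=h(\chi_n^2/n-1)-2h\epsilon_0/\sqrt n+(F-EF)/p+O_p(p^{-1}),$$
where
$$F=\tau\xi^TW\xi+2\sqrt{\tau h}\,\xi^TBu+h\,u^T\Sigma Bu .$$
The three leading terms are independent, and their variances sum to $\zeta^2/p$. In particular $2\tau h^2\le\zeta^2\le C$. The first term is asymptotically normal and the second is normal.

Write $F=x^TAx$ with $A$ symmetric and $\|A\|\le C$. Its strictly lower triangular part $T$ satisfies $\|T\|\le C\log p$ [12]. Then $F-EF$ is the sum of the martingale differences $A_{jj}(x_j^2-1)+2x_j(Tx)_j$, which have bounded fourth moments. The sum of their conditional variances is a constant plus
$$4\sum_jA_{jj}(Ex_j^3)(Tx)_j+4\|Tx\|^2,$$
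which has variance $O(p\log^2p)=o(p^2)$. The martingale central limit theorem [9, Corollary 3.1], applied along subsequences on which the variances converge, completes the proof. ∎

### S3. Proof of Theorem 3

#### S3.1. Reduction to a Gaussian model

With Gaussian effects, we call the law of $w$ with $\lambda$ replaced by $\sqrt h$ the *Gaussian model*. For one study it is $N(0,f_h(\Sigma))$. For two studies, the cross-covariance is $g\Sigma_\alpha\Sigma_\beta$.

**Lemma S1.** *Consider two hypotheses. Each fixes the genetic parameters and puts a prior on LD matrices with eigenvalues in $[1/4,2]$. Suppose that their mixtures in the Gaussian model are within total variation distance $1/2$. Then, for large $p$, every test based on the actual summary data has error probabilities summing to at least $c$.*

*Proof.* Use Lemma 1. Choose $L$ so that the event
$$\mathcal G=\{|\sigma_y^2-1|\le Lp^{-1/2},\ |\xi^T\alpha|\le L\}$$
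has probability at least $0.99$. Condition on $(\Sigma,u,\xi)$ in $\mathcal G$. For $c_0\le1$, the square $(\|y\|,\omega)\in[\sqrt n,\sqrt n+c_0]^2$ corresponds to a bounded range of $(\chi_n-\sqrt n,\epsilon_0)$, with Jacobian close to one. The conditional density is therefore bounded below on this square.

Consequently $P(\cdot)\ge c\widetilde P(\cdot\cap\mathcal G)$, where under $\widetilde P$ the pair $(\|y\|,\omega)$ is uniform on the square and independent of $(\Sigma,u,\xi)$. Under $\widetilde P$ and given $(\Sigma,\omega)$, the vector $w$ is Gaussian. Its covariance is bounded below and is within $Cc_0$ in Frobenius norm of that in the Gaussian model. For small $c_0$, these two laws are within distance $0.01$.

The errors under $\widetilde P$, restricted to $\mathcal G$, thus sum to at least $0.4$. For two studies, apply the same argument to both pairs $(\|y\|,\omega)$, which are conditionally independent. ∎

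It now suffices to find such hypotheses with separated heritabilities. Taking $\Sigma=R=I$ gives the separation $cp^{-1/2}$. We obtain the separation $c\delta^2$ in Section S3.2 when $\delta\le p^{-\kappa/10}$. Otherwise $q\delta^4\ge p^{\kappa/2}$, and we use Section S3.3.

#### S3.2. Blocks of bounded size

Choose $h_0\in[1/4,1/2]$ so that $\vartheta=\tau/h_0$ is an integer power of two. Only finitely many values of $\vartheta$ occur, so we treat it as a constant. The two heritabilities are $h_0$ and $(1+t)h_0$. After division by $\sqrt{h_0}$, a block of $w$ has law $P_{0,\Sigma}$ or $P_{t,\Sigma}$, where
$$P_{t,\Sigma}=N(0,\vartheta\Sigma+(1+t)\Sigma^2).$$

A block consists of $m$ pairs of variants. Under $R$, the correlation is $1/2$ within pairs and zero between pairs. For symmetric $\Delta$ with zero diagonal, let
$$\mathcal E(\Delta;x)=\exp\{x^T(\vartheta\Delta+R\Delta+\Delta R+\Delta^2)x\}.$$
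This is the ratio of the moment generating functions of $P_{0,R+\Delta}$ and $P_{0,R}$ at $\sqrt2x$. Its Taylor coefficients at $\Delta=0$ are polynomials in $x$. Let $\mathcal T_A$ be the span of the coefficients of orders $1,\dots,A$.

**Lemma S2.**

*(i) If $m\ge3$, then $x^TR^2x\in\mathcal T_2$.*

*(ii) For each $j\ge1$ there is $A(j)\ge2$, independent of $m$, such that for $m\ge4j$ all monomials of degrees $2,4,\dots,2j$ lie in $\mathcal T_{A(j)}$.*

*Proof.* We start with (ii). A monomial of degree $2j$ involves at most $2j$ pairs. We may take these to be the first $2j$ pairs and assume $m=4j$, which leaves finitely many monomials. It suffices to show that each lies in the span of all Taylor coefficients, since evaluation at $x=0$ shows that the constant coefficient is not used. By duality, we take a linear functional $\Lambda$ on polynomials that annihilates all Taylor coefficients, and show that it annihilates the monomial.

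For a polynomial $P$, let $\Lambda[P]$ be the formal power series in $\Delta$ obtained by applying $\Lambda$ to each coefficient of $P\mathcal E$. Then $\Lambda[1]=0$. Let $\mathcal D_i$ be the space of $\Delta$ supported on the first $i$ pairs.

*Claim. If $i\ge2$ and $\Lambda[P]=0$ on $\mathcal D_{i+2}$, then $\Lambda[PQ]=0$ on $\mathcal D_i$ for every quadratic form $Q$ in the variables of the first $i$ pairs.*

Applying the claim $j$ times and taking constant terms proves (ii).

To prove the claim, let $\mathbb K$ be the field of fractions of the formal power series on $\mathcal D_i$. Put $\ell(Q)=\Lambda[PQ]|_{\mathcal D_i}$, and extend $\ell$ linearly to $\mathbb K[x]$. Let $S=R+\Delta+\vartheta I/2$ and $L(G)=SG+GS$. Let $G,G'$ be symmetric with zero diagonal and supported on the first $i+2$ pairs. Differentiating $\Lambda[P]=0$ once and twice gives
$$\ell\{x^TL(G)x\}=0,\qquad \ell\{x^TL(G)x\cdot x^TL(G')x+x^T(GG'+G'G)x\}=0. \tag{3}$$
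By linearity, the entries of $G$ and $G'$ may be taken in $\mathbb K$.

Call pairs $i+1$ and $i+2$ *spare*. On a spare pair, $S$ has eigenvectors $e_\pm=(1,\pm1)^T/\sqrt2$ and eigenvalues $s_\pm=s_0\pm1/2$, where $s_0=1+\vartheta/2$. Put $x_\pm=e_\pm^Tx$. The first relation in (3), with $G_0=e_+e_+^T-e_-e_-^T$, gives
$$s_+\ell(x_+^2)=s_-\ell(x_-^2)=:z .$$

Let $S_1$ be another diagonal block of $S$: either the other spare pair or the first $i$ pairs together. Denote its variables by $y$, and put $M=\ell(yy^T)$ and $T_\pm=(S_1+s_\pm I)^{-1}$. The first relation in (3) says that $D=S_1M+MS_1$ is diagonal.

For a vector $a$ on this block, the matrix $G=(T_\pm a)e_\pm^T+e_\pm(T_\pm a)^T$ has zero diagonal and $x^TL(G)x=2x_\pm a^Ty$. Apply the second relation in (3) to two such matrices. By linearity, for every symmetric $V$,
$$2\ell(x_\pm^2\,y^TVy)=-\operatorname{tr}(VT_\pm MT_\pm)-\operatorname{tr}(VT_\pm^2)\,\ell(x_\pm^2). \tag{4}$$
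The same relation, with $G$ supported on the block of $S_1$ and $G'=G_0$, gives
$$\ell\{y^TL(G)y\,(s_+x_+^2-s_-x_-^2)\}=0.$$
Insert (4) with $V=L(G)$. Since $L$ is self-adjoint and $T_\pm$ commute with $S_1$, we conclude that
$$s_+T_+DT_+-s_-T_-DT_-+2zS_1(T_+^2-T_-^2)\quad\text{is diagonal.} \tag{5}$$

First let $S_1$ be the other spare pair, with its own value $z'$. Then $e_\pm^TDe_\pm=2z'$. The quadratic form of a diagonal $2\times2$ matrix takes equal values at $e_+$ and $e_-$, so (5) yields
$$2(z+z')\Big(\frac1{4s_+}+\frac1{4s_-}-\frac1{s_++s_-}\Big)=0.$$
The last factor is positive because $s_+\ne s_-$. Hence $z+z'=0$.

Next let $S_1$ be the block of the first $i$ pairs. Adding (5) for the two spare pairs shows that $s_+T_+DT_+-s_-T_-DT_-$ has zero off-diagonal entries. This is a linear system for the diagonal of $D$, with coefficients rational in $\Delta$. It has full column rank over $\mathbb K$ if it has full column rank at one real point, because a maximal minor is then a nonzero rational function.

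Take the point at which all off-diagonal entries of $S_1$ equal a small $\varepsilon$. The $(k,l)$ entry is
$$-\varepsilon\{\psi(s_+)-\psi(s_-)\}(D_{kk}+D_{ll})+O(\varepsilon^2\|D\|),\qquad \psi(s)=\frac{s}{(s_0+s)^3}.$$
The function $\psi$ is strictly decreasing on $[s_-,s_+]$, since $s_->s_0/2$. In dimension at least three, the sums $D_{kk}+D_{ll}$ determine $D$. So the rank is full and $D=0$. The map $M\mapsto S_1M+MS_1$ is invertible at $\Delta=0$, and hence over $\mathbb K$. Thus $M=0$, which is the claim.

For (i), let $\Lambda$ annihilate $\mathcal T_2$. Then (3) holds with $\ell=\Lambda$ and $\Delta=0$, so $z+z'=0$ for any two pairs. With at least three pairs, every $z$ vanishes. Hence $\Lambda$ annihilates every $x_\pm^2$, and therefore $x^TR^2x$. ∎

We now construct the priors. Fix an integer $k\ge10/\kappa$, and write $P_t\mu=\int P_{t,\Sigma}\,\mu(d\Sigma)$.

*Correction step.* Let $\mu$ be a positive measure of bounded mass, supported within $O(t^a)$ of $R$, where $0<a\le1$. Put $j=\lceil k/a\rceil$, $A=A(j)$ and $\sigma=t^{1/(2A)}$, and suppose $m\ge4j$. We claim that there is a signed measure $\pi$ of total mass zero, supported on correlation matrices within $O(\sigma)$ of $R$, such that
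$$\|P_t\mu-P_0\mu-P_0\pi\|\le Ct^k,\qquad \|\pi\|\le Ct^{1/2}\|\mu\|. \tag{6}$$

Indeed, $(P_{t,\Sigma}-P_{0,\Sigma})/t$ is a smooth $L^1$-valued function of $(t,\Sigma)$ near $(0,R)$. Expand it to order $j-1$, with remainder $O(t^k)$ on the support of $\mu$. The generating function of each coefficient equals that of $P_{0,R}$ times an even polynomial of degree at most $2j$ with no constant term. By Lemma S2(ii) and uniqueness of generating functions,
$$P_t\mu-P_0\mu=t\|\mu\|\,\mathcal L P_{0,\Sigma}\big|_{\Sigma=R}+O(t^k).$$
Here $\mathcal L$ is a differential operator in the off-diagonal entries, of order at most $A$, with bounded coefficients and no constant term. Replace $\mathcal L$ by a finite difference formula of mesh $\sigma$ that is exact on polynomials of degree $2Ak+A$. The error is $O(t^k)$, and the weights are $O(\sigma^{-A})$ and sum to zero. This proves (6).

*Iteration.* Let $\mu_0$ be the unit mass at $R$. Given $\mu_{i-1}$, obtain $\pi_i$ from (6) and let $\mu_i=\pi_i^-$ be its negative part. Do this for $i=1,\dots,2k$. The successive values of $a,j,A$ do not depend on $m$. We can therefore fix one $m$ that is large enough for all steps, and set $q_0=2m$.

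We have $\|\pi_i\|\le Ct^{i/2}$. Summing (6) gives
$$\Big\|P_t\Big(\mu_0+\sum_{i=1}^{2k}\pi_i^-\Big)-P_0\Big(\mu_0+\sum_{i=1}^{2k}\pi_i^+\Big)\Big\|\le Ct^k .$$
The two measures in parentheses are positive and have the same mass, which is at least one. After normalization they are our two priors on a block.

*Size of the mismatch.* In the first step, the term linear in $t$ corresponds to the polynomial $x^TR^2x$. By Lemma S2(i), it needs only an operator of order two. So we can arrange
$$\|\pi_1\|\le C(t\sigma^{-2}+t^2\sigma^{-A})\le Ct\sigma^{-2},$$
and then $\int\|\Sigma-R\|^2\,d|\pi_1|\le Ct$. For $i\ge2$ we have $\|\pi_i\|\le Ct$. Hence $E\|\Sigma-R\|^2\le Ct$ under both priors.

Draw the blocks independently, and let the fewer than $q_0$ remaining variants be uncorrelated under both $R$ and $\Sigma$. Take $t=c\delta^2\le p^{-\kappa/5}$. The two mixtures are within distance $O(pt^k+t)=o(1)$, and all eigenvalues lie in $[1/4,2]$ for large $p$. For small $c$, Markov's inequality gives $\delta_R\le\delta$ with prior probability at least $0.9$. We condition each prior on this event and apply Lemma S1.

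#### S3.3. Large blocks

We need a deconvolution lemma. Fix an integer $k\ge2$, and let $\phi$ be the density on $\mathbb R^3$ proportional to $(1-\|x\|^2)_+^{k+1}$.

**Lemma S3.** *Let $r$ be a random map from the ball of radius $3$ to $\mathbb R^3$ whose derivatives of orders $0,\dots,k+2$ are bounded by a sufficiently small $\eta$. There is a density $\mu$ on the ball of radius $2$ with the following property. If $x\sim\mu$ is independent of $r$, then the law of $x+r(x)$ is within $C\eta^k$ of $\phi$ in total variation.*

*Proof.* Cut $r$ off smoothly between radii $2$ and $3$. Then $x+r(x)$ has an inverse $x+\tilde r(x)$, where $\tilde r$ has derivatives $O(\eta)$ up to order $k+1$. The induced operator on densities is
$$\mathcal Pf(x)=E\big[f(x+\tilde r(x))\det(I+\nabla\tilde r(x))\big].$$
By the chain rule and the mean value theorem, a derivative of $(I-\mathcal P)f$ of order $i<k$ at $x$ is at most $C\eta$ times the largest derivative of $f$ of order at most $i+1$ within distance $\eta$ of $x$. With $D(x)=(1-\|x\|)_+$, it follows that
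$$|(I-\mathcal P)^j\phi|\le C\eta^j(D+\eta)^{k+1-j},\qquad j\le k.$$
These functions vanish outside the ball of radius $1+k\eta$.

Let $\mu^*=\sum_{j=0}^{k-1}(I-\mathcal P)^j\phi$. It integrates to one, and $\mathcal P\mu^*=\phi-(I-\mathcal P)^k\phi$. Moreover, $|\mu^*-\phi|\le C\eta(D+\eta)^k$, while $\phi\ge cD^{k+1}$. So $\mu^*$ can be negative only where $D\le C\eta$, and there $\mu^*\ge-C\eta^{k+1}$. Take $\mu$ to be its normalized positive part. ∎

Let $R=I$ and $\varepsilon=c\delta$. Partition all but at most two variants into blocks of sizes $3d\le q$, where $d\asymp q$ may vary between blocks. In each block, put
$$\Sigma=(\Gamma_{ab}O_a^TO_b)_{a,b=1}^3 .$$
Here $O_1,O_2,O_3$ are independent Haar orthogonal $d\times d$ matrices, $\Gamma_{aa}=1$, and $\Gamma_{ab}=\varepsilon s_{ab}^{1/2}$ with $s_{ab}=s_{ba}\in[1/2,2]$. This is a correlation matrix with $\|\Sigma-I\|\le3\varepsilon$.

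In the Gaussian model, the three subvectors of $w$ have independent uniform directions given their norms. It thus suffices to compare the laws of the three squared norms divided by $d$. These are the diagonal entries of $V^{1/2}\widehat SV^{1/2}$, where $V=f_h(\Gamma)$ and $d\widehat S$ is a standard $3\times3$ Wishart matrix with $d$ degrees of freedom.

Let $h$ be $1/2$ or $1/2+c_0\varepsilon^2$. For $\|x\|\le3$, solve
$$V_{aa}=\tau+h\Big(1+\varepsilon^2\sum_{b\ne a}s_{ab}\Big)=\tau+\tfrac12+\varepsilon^2+c_0\varepsilon^2x_a,\qquad a=1,2,3 .$$
This linear system for $(s_{12},s_{13},s_{23})$ is invertible. For a small constant $c_0$, its solution lies in $[1/2,2]^3$ and is affine in $x$ with bounded coefficients. So $V^{1/2}$ has bounded derivatives in $x$ of every fixed order. After an affine transformation common to both hypotheses, the observation is $x+r(x)$, where
$$r(x)=(c_0\varepsilon^2)^{-1}\operatorname{diag}\{V^{1/2}(\widehat S-I)V^{1/2}\}.$$

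Condition on $\|\widehat S-I\|\le d^{-1/2}\log p$, which fails with probability $o(p^{-2})$. Since $d\varepsilon^4\ge cp^{\kappa/2}$, Lemma S3 applies with $\eta=p^{-\kappa/5}$ and a fixed $k\ge10/\kappa$. Under each hypothesis it gives a prior on $x$ for which the observation is within $O(p^{-2})$ of the same density $\phi$.

Draw the blocks independently. The remaining uncorrelated variants add $O(\varepsilon^2)$ to the distance, so Lemma S1 applies for small $c$. This completes the proof of Theorem 3. ∎

### S4. Proof of Theorem 4

*Upper bound.* Let $\Delta_\alpha=\Sigma_\alpha-R_\alpha$, $\Delta_\beta=\Sigma_\beta-R_\beta$ and $z=\langle R_\alpha R_\beta^{-1}\Delta_\beta\rangle=O(\delta_\beta)$. A form $u^TAv$ has mean $\varphi\operatorname{tr}A$ and variance at most $C\|A\|_F^2$. Lemma 1 and $\langle\Sigma_\alpha\rangle=1$ therefore give
$$p^{-1}w_\alpha^TR_\beta^{-1}w_\beta=g\{1+z+\langle\Delta_\alpha R_\beta^{-1}\Delta_\beta\rangle\}+O_p(p^{-1/2}).$$
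The last trace is at most $K\delta_\alpha\delta_\beta$ in absolute value.

If $G$ denotes the right side of (2), then
$$Q_t=\int_0^\infty e^{-\tau_\beta s}e^{-stR_\beta}Ge^{-stR_\beta}\,ds .$$
Thus $Q_t$ and its derivative in $t$ have bounded norms, and $\sup_t|J'(t)|=O_p(1)$. By (1), (2) and Lemma 1,
$$J(h_\beta)=z+h_\beta\langle Q_{h_\beta}\Delta_\beta^2\rangle+O_p(p^{-1/2}).$$
Theorem 1 now gives $J(\widehat h_\beta)=z+O_p(\delta_\beta^2+p^{-1/2})$. Multiplying the two factors of $\widehat g$ cancels $z$ and leaves an error $O_p(\delta_\alpha\delta_\beta+\delta_\beta^2+p^{-1/2})$.

*Lower bound.* The term $p^{-1/2}$ follows from Lemma S1 with identity LD. For the other term, let $p=2d$; one extra uncorrelated variant does not affect the argument. Put $\varepsilon_\alpha=cd_\alpha$ and $\varepsilon_\beta=cd_\beta$. Let $O$ be Haar orthogonal, and consider the two hypotheses
$$G=\begin{pmatrix}0&O\\O^T&0\end{pmatrix},\quad \Sigma_\alpha=I+\varepsilon_\alpha G,\quad \Sigma_\beta=I\pm\varepsilon_\beta G,\quad h_\alpha=h_\beta=\frac12,\quad g_\pm=\frac{1}{4(1\pm\varepsilon_\alpha\varepsilon_\beta)} .$$
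Since $G^2=I$, the Gaussian model has covariance $V\otimes I+E_\pm\otimes G$. The $2\times2$ matrix $V\succeq I/4$ is the same under both hypotheses, and $\|E_\pm\|\le C\varepsilon_\alpha$.

Let $Y_1,Y_2$ be the upper and lower halves of the $p\times2$ matrix $(w_\alpha,w_\beta)V^{-1/2}$. Each is standard normal. With $\Theta=V^{-1/2}E_\pm V^{-1/2}$, the law of $Y_2$ given $Y_1$ is that of
$$F(Y_1^TY_1)^{1/2}\Theta+Y_0(I-\Theta^2)^{1/2},$$
where $F$ is a uniform orthonormal $2$-frame and $Y_0$ is independent standard normal.

The mutual information of $Y_1$ and $Y_2$ is at most the expected divergence of this conditional law from any fixed law. Choose the law obtained by replacing $Y_1^TY_1$ with $dI$. By convexity, the information is at most
$$C\varepsilon_\alpha^2\,E\|(Y_1^TY_1)^{1/2}-\sqrt dI\|_F^2\le C\varepsilon_\alpha^2\,E\|Y_1^TY_1-dI\|_F^2/d=6C\varepsilon_\alpha^2 .$$
By Pinsker's inequality, both mixtures are within $C\varepsilon_\alpha$ of the standard normal law. Since $g_--g_+\asymp d_\alpha d_\beta$, Lemma S1 completes the proof. ∎

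### S5. Proof of Theorem 5

Let $\Omega=\Sigma_\beta^{-1}$, and write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. For fixed $x\ne0$, the ratio $x^T\Omega_bx/x^T(Z_b^TZ_b)^{-1}x$ is chi-squared with $n_r-q_b+1$ degrees of freedom [14, Theorem 3.2.12]. By polarization, $E\widehat\Omega=\Omega$ and
$$\|x^T(\widehat\Omega_b-\Omega_b)y\|_8\le C\|x\|\|y\|n_r^{-1/2}. \tag{7}$$
The blocks of $\widehat\Omega$ are independent.

*Genetic covariance.* As in Section S4, $p^{-1}w_\alpha^T\Omega w_\beta=g+O_p(p^{-1/2})$. Given the two studies, $p^{-1}w_\alpha^T(\widehat\Omega-\Omega)w_\beta$ has mean zero. By (7), its variance is at most
$$\frac{C}{p^2n_r}\sum_b\|w_{\alpha,b}\|^2\|w_{\beta,b}\|^2=O_p\Big(\frac{q}{pn_r}\Big).$$
This proves the first claim.

*Heritabilities.* We show that
$$\bar U=\lambda_\beta^2+O_p(r_p/q),\qquad A_0=\lambda_\alpha^2\lambda_\beta^2\gamma+O_p(r_p),\qquad A_1=\lambda_\alpha^2\lambda_\beta^2\gamma\langle\Sigma_\alpha^2\rangle+O_p(r_p). \tag{8}$$
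By Lemma 1, each error in (8) is a polynomial of degree at most two in each of $\lambda_\alpha$ and $\lambda_\beta$. Its supremum over $[0,2]^2$ is at most a constant times its maximum over $\{0,1,2\}^2$. We may therefore treat $\lambda_\alpha,\lambda_\beta$ as fixed, in which case the blocks are independent.

Let $U_j^0=(\Omega w_\beta)_j^2-\tau_\beta\Omega_{jj}$. Since $\Omega w_\beta=\lambda_\beta v+\sqrt{\tau_\beta}\,\Omega\xi_\beta$, the mean of $U_j^0$ given the effects and $\xi_\alpha$ is $\lambda_\beta^2v_j^2$. Hence
$$E\{(U_j^0-\lambda_\beta^2)w_{\alpha,i}^2\}=\lambda_\alpha^2\lambda_\beta^2\gamma\,\Sigma_{\alpha,ij}^2. \tag{9}$$
With $e_j=\{(\widehat\Omega-\Omega)w_\beta\}_j$, we have
$$U_j-U_j^0=2(\Omega w_\beta)_je_j+e_j^2-\tau_\beta(\widehat\Omega-\Omega)_{jj}.$$
For $j\in b$, (7) shows that $\|U_j-U_j^0\|_4\le C(q_b/n_r)^{1/2}$. It also shows that the mean of this difference given the two studies lies in $[0,\,C\|w_{\beta,b}\|^2/n_r]$.

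Put $S_b=\sum_{j\in b}(U_j-\lambda_\beta^2)$ and $T_b=\|w_{\alpha,b}\|^2$. Condition 4 gives $n_r\ge q^2$ for large $p$. The preceding bounds and Hanson–Wright then yield
$$\|S_b\|_4\le C\sqrt{q_b},\qquad |ES_b|\le Cq_b^2/n_r,\qquad \|T_b\|_4\le Cq_b .$$
Summing over blocks proves the first part of (8).

Next,
$$A_1=\frac1p\sum_bS_bT_b-(\bar U-\lambda_\beta^2)\,\frac1p\sum_bq_bT_b .$$
The second term is $O_p(r_p/q)\,O_p(q)$. By (9), the first term has mean $\lambda_\alpha^2\lambda_\beta^2\gamma\langle\Sigma_\alpha^2\rangle+O(q^2/n_r)$. Its variance is at most $Cp^{-2}\sum_bq_b^3\le Cq^2/p$. This proves the third part of (8).

Similarly, $p^{-1}\sum_j(U_j-\lambda_\beta^2)w_{\alpha,j}^2$ has mean $\lambda_\alpha^2\lambda_\beta^2\gamma+O(q/n_r)$, because $\Sigma_{\alpha,jj}=1$, and has variance $O(q/p)$. It differs from $A_0$ by $O_p(r_p/q)$. This proves the second part.

Since $|\gamma|\ge1/K$, (8) gives $A_1/A_0=\langle\Sigma_\alpha^2\rangle+O_p(r_p)$, and $\langle\Sigma_\alpha^2\rangle\ge1$. Finally, Lemma 1 gives
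$$p^{-1}\|w_\alpha\|^2-\tau_\alpha=h_\alpha\langle\Sigma_\alpha^2\rangle+O_p(p^{-1/2}),\qquad \lambda_\beta^2=h_\beta+O_p(p^{-1/2}).$$
The bounds for $\widetilde h_\alpha$, $\widetilde h_\beta$ and $\widetilde\varphi$ follow. ∎
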